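\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{cov}

\title{\bf\Large An Elementary Proof of Anytime Validity for\\ Risk-inclusive Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dose-ranging trials run by a contextual bandit need effect estimates that can be monitored continuously. The main theorem of Kanrar, Li, Ghodsi and Gamalo (2025) states that cross-fitted intervals form an asymptotic confidence sequence (AsympCS) under their risk-inclusive Thompson sampler. Its proof uses a strong Gaussian approximation, a martingale law of the iterated logarithm, and consistency of the variance estimator. This paper gives a short proof that needs none of these, by showing that the estimation error is almost surely of smaller order than the interval width. For the weighted ridge regression used in their method, the whole theorem follows from one maximal inequality, with no added hypothesis. For arbitrary regression estimators, their argument tacitly assumes that conditioning on the training fold preserves the sampling law of the other fold. We prove the theorem under that premise as well. A counterexample shows that, with the premise simply omitted, the claim for arbitrary estimators is false.
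\end{abstract}

\tableofcontents

\section{Introduction}

An adaptive dose-ranging trial uses the outcomes of earlier participants to choose doses for later ones. Its observations are therefore dependent, and its investigators usually wish to inspect the results many times. \citet{kanrar} allocate doses by Risk-inclusive Thompson Sampling (RiTS) and report, after each participant, an interval around a cross-fitted estimate of each effect size. Their Theorem~1 makes three statements: the design identifies the effect sizes; a weighted ridge regression converges and has bounded moments; and any regression estimator with these two properties yields an asymptotic confidence sequence (AsympCS).

The original proof of the third statement has six lemmas and four main stages. (1) A martingale law of the iterated logarithm \citep{stout} is applied conditionally on the training fold. (2) A Lindeberg-type condition is verified, so that the leading term can be coupled with a Gaussian sum \citep{strassen}. (3) The normal mixture boundary \citep{robbins} is applied to that sum. (4) The variance estimator is argued to be strongly consistent.

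We replace these stages by a comparison of orders of magnitude. If the variance estimate stays away from zero, the interval has width at least of order $\sqrt{\log n/n}$. An average of martingale differences with more than two bounded moments is $o(\sqrt{\log n/n})$ almost surely. The intervals therefore miss their target only finitely often, and widening finitely many of them gives an exact confidence sequence. The required lower bound on the variance estimate comes from the same martingale bound, applied with a bounded multiplier. The only external tools are the inequalities of Doob and Burkholder and the Borel--Cantelli lemma.

One qualification is unavoidable: \emph{read as a claim about every regression estimator, the third statement is false}. Under RiTS, assignments in the training fold react to outcomes in the evaluation fold, and an estimator can exploit this (Theorem~\ref{thm:counter}). We prove the first two statements as they stand. We prove the third for the ridge estimator and all other bounded combinations of fixed features, and also for every estimator that permits the conditioning used in stage (1).

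Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:methods} gives the setting and the theorem, Section~\ref{sec:counter} describes the counterexample, and Section~\ref{sec:discussion} comments on scope. Appendix~\ref{app:main} contains the entire proof of the theorem. Appendix~\ref{app:counter} verifies the counterexample and is not needed for that proof.

\subsection{Related Work}\label{sec:related}

\paragraph{Asymptotic Confidence Sequences}
The notion of an AsympCS, the interval studied here, and its analysis by strong approximation are due to \citet{ws}. The same route is taken by \citet{cook}, \citet{kanrar} and \citet{lindon}. That a fixed sequence of intervals can cover eventually with probability one, whatever its nominal level, is noted by Waudby-Smith et al.\ and by \citet{ge}. The latter also strengthen the definition of an AsympCS, and our proof meets their version. \citet{cai} turn an asymptotic band into an exact one by modifying a finite initial segment, as we do in our last step.

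\paragraph{Regression Adjustment in Adaptive Experiments}
The usual way to retain a martingale is to fit each regression on past data only \citep{cook,saco}. \citet{saco} warns that ordinary cross-fitting can destroy this structure, and studentizes by the realized sum of squares at a fixed horizon. Theorem~\ref{thm:counter} shows an actual loss of coverage under RiTS. Restricting the complexity of the fit is the classical alternative to sample splitting. \citet{guo} study the convergence of inverse propensity weighted estimators in misspecified bandits.

\paragraph{Martingale Bounds}
Both of our lemmas use classical devices. The first combines a maximal inequality with dyadic blocking. The second truncates and counts the large terms, as in \citet{erdos}, and treats the rest by an exponential moment bound of the kind used by \citet{freedman}.

\section{Methods}\label{sec:methods}

\subsection{Framework}

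We use the setting of \citet{kanrar}. There are $K$ arms, and arm $1$ is the placebo. Participant $i$ has covariates $X_i\in\mathbb R^d$ and potential efficacy and safety outcomes $R_i(b),S_i(b)$, $b\in[K]$. These profiles are independent copies of $(X,\{R(b),S(b)\}_{b})$. We observe $(X_i,A_i,R_i,S_i)$, where $A_i$ is the assigned arm, and $\mathcal H_i$ denotes the first $i$ observations. Fix an arm $a\ne1$. The target is $\Delta=\E[R(a)-R(1)]$, and the identification conditions are:
\begin{enumerate}
\item[(A1)] $R_i=R_i(A_i)$ and $S_i=S_i(A_i)$.
\item[(A2)] $\P(A_i=b\mid X_i,\mathcal H_{i-1})>0$ for every $b$.
\item[(A3)] Given $(X_i,\mathcal H_{i-1})$, the arm $A_i$ is independent of $\{R_i(b),S_i(b)\}_b$.
\end{enumerate}
Throughout, we impose the regularity condition
\begin{enumerate}
\item[(R)] $\max_b\E|R(b)|^p<\infty$ for some $p>2$, and $R(a)$ is not almost surely a function of $X$.
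\end{enumerate}
This is not a new requirement. The moment bound is a hypothesis of Lemma~5 of \citet{kanrar}, and the proof of their Lemma~4 uses a positive conditional variance of the outcome.

\subsection{Trial Optimization}\label{sec:design}

The first $n_0$ participants are randomized equally. Afterwards, RiTS maintains Bayesian linear regressions of efficacy and safety for each arm. For participant $i$ it makes $M$ posterior draws and records how often each arm maximizes $w\cdot\text{efficacy}+(1-w)\cdot\text{safety}$ at $X_i$. These frequencies are clipped to a probability vector $q_i$ with entries in $[\delta,1-\delta]$, where $0<\delta<1/K$.

Theorem~\ref{thm:main} uses only three features of this design: $q_i$ is computed from $(X_i,\mathcal H_{i-1})$ and new random numbers; $q_i(b)\ge\delta$; and $A_i$ is drawn from $q_i$ with another new random number. As in the original theorem, the trial is regarded as continuing indefinitely, since a stopping rule only truncates it.

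\subsection{Trial Evaluation Using AsympCS}

\begin{definition}[\citealp{ws}]
Intervals $\hat\Delta_n\pm h_n$, with $h_n>0$, form a $(1-\alpha)$-AsympCS for $\Delta$ if there are possibly unknown $L_n^*,U_n^*$ such that
\[
\P\big(\hat\Delta_n-L_n^*\le\Delta\le\hat\Delta_n+U_n^*\text{ for all }n\big)\ge1-\alpha,
\qquad L_n^*/h_n\to1,\quad U_n^*/h_n\to1\quad\text{a.s.}
\]
\end{definition}

\paragraph{Construction of AsympCS}
Split $\{1,\dots,n\}$ into the odd and even folds. For a fold $\cI$, let $\hat\mu_n^{(b)}$ be the regression function for arm $b$ fitted on the other fold. With $W_i(b)=\I\{A_i=b\}/q_i(b)$, the pseudo-contrast of $i\in\cI$ is
\begin{equation}\label{eq:f}
\hat f_i=\{W_i(a)-W_i(1)\}R_i+\{1-W_i(a)\}\hat\mu_n^{(a)}(X_i)-\{1-W_i(1)\}\hat\mu_n^{(1)}(X_i).
\end{equation}
Let $\hat\Delta_n=n^{-1}\sum_{i\le n}\hat f_i$, let $\hat\sigma_n^2$ be the average of the two within-fold sample variances of the $\hat f_i$, and put $V_n=n\hat\sigma_n^2$. For $\alpha\in(0,1)$, the reported interval is
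\begin{equation}\label{eq:h}
\mathcal C_n=\hat\Delta_n\pm h_n,\qquad
h_n=\frac1n\sqrt{(V_n+\rho^{-2})\log\frac{\rho^2V_n+1}{\alpha^2}}.
\end{equation}
Here $\rho\in(0,\infty)$ does not change with $n$. It may be random, so it may be tuned on a burn-in sample. Quantities that are undefined for small $n$ are given arbitrary finite values.

The estimator used by \citet{kanrar} is $\hat\mu_n^{(b)}(x)=\hat\beta_{b,0}+x^T\hat\beta$, whose coefficients minimize, for a fixed $\lambda>0$,
\begin{equation}\label{eq:ridge}
\sum_{b\in[K]}\ \sum_{i\le n,\ i\notin\cI}W_i(b)(R_i-\beta_{b,0}-X_i^T\beta)^2+\lambda\|\beta\|^2.
\end{equation}

\subsection{Validity of AsympCS}

Norms of functions are taken under the law of $X$. Each assumption is imposed on both folds and all arms. The first two are those of \citet{kanrar}.

\begin{assumption}\label{as:conv}
$\|\hat\mu_n^{(b)}-\bar\mu^{(b)}\|_{L_2}\to0$ a.s.\ for some nonrandom function $\bar\mu^{(b)}$.
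\end{assumption}

\begin{assumption}\label{as:mom}
$\|\hat\mu_n^{(b)}\|_{L_{2+\eta}}+\|\bar\mu^{(b)}\|_{L_{2+\eta}}=O(1)$ a.s.\ for some $\eta>0$.
\end{assumption}

Call the record $Z_i=(X_i,q_i,A_i,R_i)$ \emph{fresh} for a $\sigma$-field $\G$ if, conditionally on $\G$, it obeys the ordinary sampling law. This means that $X_i$ has the law of $X$; given $(X_i,q_i)$, the arm $A_i$ has law $q_i$; and given $(X_i,q_i)$ and $A_i=b$, the outcome $R_i$ has the law of $R(b)$ given $X=X_i$.

\begin{assumption}\label{as:fit}
At least one of the following holds.
\begin{enumerate}
\item[(i)] \emph{Fixed features.} $\hat\mu_n^{(b)}(x)=\langle\xi_n^{(b)},\varphi(x)\rangle$ with $\|\xi_n^{(b)}\|=O(1)$ a.s. Here $\varphi$ is a nonrandom map into a Euclidean or separable Hilbert space, and $\E\|\varphi(X)\|^p<\infty$ for some $p>2$.
\item[(ii)] \emph{No feedback.} For all $n$ and $i\in\cI$, the record $Z_i$ is fresh for the $\sigma$-field generated by the functions $\{\hat\mu_n^{(b)}\}_b$ and the records $\{Z_j:j\in\cI,\ j<i\}$.
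\end{enumerate}
\end{assumption}

The original proof takes (ii) for granted: the proofs of its Lemmas~1 and~3 use the sampling law conditionally on the whole training fold. That step is correct for every estimator under equal randomization, or when each fold runs its own sampler. Alternative (i) allows the coefficients to depend on the data in any way.

\begin{theorem}\label{thm:main}
Consider the design of Section~\ref{sec:design}, and assume {\rm(R)}.
\begin{itemize}
\item The design satisfies {\rm(A2)} and {\rm(A3)}.
\item If {\rm(A1)} holds and $X$ is sub-Gaussian, the estimator \eqref{eq:ridge} satisfies Assumptions~\ref{as:conv}--\ref{as:fit}.
\item If {\rm(A1)} and Assumptions~\ref{as:conv}--\ref{as:fit} hold, then $|\hat\Delta_n-\Delta|/h_n\to0$ a.s., and $\{\mathcal C_n\}_{n\ge1}$ is a $(1-\alpha)$-AsympCS for $\Delta$.
\end{itemize}
\end{theorem}

Since Assumption~\ref{as:fit} is part of the conclusion of the second statement, RiTS with the estimator \eqref{eq:ridge} is valid under the original hypotheses alone.

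\section{A Counterexample for Unrestricted Estimators}\label{sec:counter}

\paragraph{Aim}
We show that Assumption~\ref{as:fit} cannot be deleted, even for a bounded covariate, a correct Gaussian efficacy model and a consistent regression estimator.

\paragraph{Data-generating Mechanism}
Take $K=a=2$ and $d=1$. Let $X$ equal $0$ with probability $1/2$ and be uniform on $(0,1)$ otherwise. Put $s(0)=0$ and $s(x)=x^{-2/5}$ for $x>0$. With $X$, $\epsilon\sim\mathcal N(0,1)$ and a fair sign $\zeta$ independent, set
\[
R(1)=R(2)=\epsilon,\qquad S(1)=0,\qquad S(2)=\zeta\,s(X).
\]
Outcomes are observed according to (A1). Then $\Delta=0$, condition (R) holds, and the safety outcome has all moments of order below $5/2$.

\paragraph{Method}
Run RiTS with $w=1/2$ and any $M$, $n_0$ and $\delta\in(0,1/2)$. Use independent standard normal priors on all coefficients and unit working variances, as in Web Appendix~C.3 of \citet{kanrar}.

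\paragraph{Result}
An extreme safety outcome shifts the later assignment probabilities. The training fold reveals the size of this shift, and hence the covariate of the participant who caused it, even if that participant belongs to the other fold. A narrow spike placed at that covariate is invisible to Assumptions~\ref{as:conv}--\ref{as:mom}, but it moves the estimate.

\begin{theorem}\label{thm:counter}
In this trial there is an estimator, computed only from the covariates and arms in the training fold, that satisfies Assumptions~\ref{as:conv}--\ref{as:mom} with $\bar\mu^{(b)}=0$ and for which $|\hat\Delta_n-\Delta|/h_n\to\infty$ in probability along even $n$. In particular, $\{\mathcal C_n\}$ is not a $(1-\alpha)$-AsympCS.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses neither a Gaussian approximation nor a limit for $\hat\sigma_n^2$. Under Assumption~\ref{as:fit}(i), it does not even use convergence of the regression estimator. It also shows that the AsympCS property of \eqref{eq:h} does not depend on the value of $\alpha$. Calibration at a finite burn-in time, or when $\rho$ is retuned as the burn-in time grows, is a separate question \citep{bibaut,ws}. Neither the original theorem nor ours addresses it.

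The estimator in Theorem~\ref{thm:counter} is built to fail, and it relies on a heavy-tailed safety outcome. We do not know whether Assumption~\ref{as:fit} can be dropped for RiTS with Gaussian priors when the covariates and both outcomes have light tails.

\appendix

\section{Technical Results}\label{app:main}

\subsection{Additional Details}

All $o(\cdot)$ and $O(\cdot)$ statements hold almost surely, and $\omega_n=\sqrt{n\log n}$. Choose $p>2$ small enough to serve in all the moment conditions. Let $\F_i$ be generated by the profiles and random numbers of the first $i$ participants.

\begin{fact}\label{fact:fresh}
Conditions {\rm(A2)} and {\rm(A3)} hold. Under {\rm(A1)}, $Z_i$ is fresh for $\F_{i-1}$.
\end{fact}

Indeed, $q_i(b)\ge\delta$ gives (A2). The $i$-th profile, the $i$-th random numbers and $\F_{i-1}$ are independent, and $(q_i,A_i)$ uses the profile only through $X_i$. This gives (A3) and freshness, and proves the first statement of Theorem~\ref{thm:main}.

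\subsection{Some Useful Lemmas}

\begin{lemma}[Proof in Section~\ref{app:lemmas}]\label{lem:mart}
Let $D_1,D_2,\dots$ be martingale differences in a Euclidean or separable Hilbert space, with $\sup_i\E\|D_i\|^p<\infty$ for some $p>2$. Then $\max_{j\le n}\|\sum_{i\le j}D_i\|=o(\omega_n)$. In particular, $\max_{i\le n}\|D_i\|=o(\omega_n)$.
\end{lemma}

The lemma applies to a single fold, by setting the other terms to zero. The next lemma is needed only under Assumption~\ref{as:fit}(ii).

\begin{lemma}[Proof in Section~\ref{app:lemmas}]\label{lem:array}
Let $p>2$. For each $n$, let $(D_{ni})_i$ be at most $n$ real variables adapted to a filtration $(\G_{ni})_{i\ge0}$, with
\[
\E[D_{ni}\mid\G_{n,i-1}]=0,\qquad \E[D_{ni}^2\mid\G_{n,i-1}]\le v_n,\qquad \E[|D_{ni}|^p\mid\G_{n,i-1}]\le m_n.
\]
Suppose that $v_n$ and $m_n$ are $\G_{n0}$-measurable, $v_n=o(1)$ and $m_n=O(1)$. Then
$\sum_iD_{ni}=O(\max_i|D_{ni}|)+o(\omega_n)$.
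\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part 1: Validity of AsympCS}
Fix a fold $\cI$, of size $N\sim n/2$, and put
\[
T=\sum_{i\in\cI}(\hat f_i-\Delta),\qquad Q=\Big\{\sum_{i\in\cI}(\hat f_i-\Delta)^2\Big\}^{1/2}.
\]

\emph{Step 1: two multipliers.} Let $\mu(x)=\E[R(a)\mid X=x]$ and
\[
e(x,r)=\sgn\{r-\mu(x)\}-\E[\sgn\{R(a)-\mu(X)\}\mid X=x].
\]
Then $|e|\le2$ and $\E[e(X,R(a))\mid X]=0$. Also $\E[e(X,R(a))R(a)]=\E|R(a)-\mu(X)|$, which is positive by (R). Consider the two choices
\[
u_i=1,\quad c=0;\qquad\text{or}\qquad u_i=\I\{A_i=a\}e(X_i,R_i),\quad c=\E|R(a)-\mu(X)|.
\]
Write $Y_i=\{W_i(a)-W_i(1)\}R_i-\Delta$. For either choice, whenever $Z_i$ is fresh for $\G$,
\begin{equation}\label{eq:mean}
\E[u_iY_i\mid\G]=c,\qquad \E[u_i\{1-W_i(b)\}\mid\G,X_i]=0.
\end{equation}
For the first choice, this is unbiasedness of inverse propensity weighting. For the second, it follows from $\E[u_i\mid\G,X_i,q_i,A_i]=0$ and $u_iY_i=W_i(a)e(X_i,R_i)R_i-\Delta u_i$.

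\emph{Step 2: one estimate.} We claim that, for both choices,
\begin{equation}\label{eq:key}
\sum_{i\in\cI}u_i(\hat f_i-\Delta)=cN+o(\omega_n)+O(Q).
\end{equation}
Under Assumption~\ref{as:fit}(i), formula \eqref{eq:f} gives
\[
u_i(\hat f_i-\Delta)-c=(u_iY_i-c)
+\big\langle\xi_n^{(a)},u_i\{1-W_i(a)\}\varphi(X_i)\big\rangle
-\big\langle\xi_n^{(1)},u_i\{1-W_i(1)\}\varphi(X_i)\big\rangle.
\]
The sequences $u_iY_i-c$ and $u_i\{1-W_i(b)\}\varphi(X_i)$ do not depend on $n$. By Fact~\ref{fact:fresh} and \eqref{eq:mean}, they are martingale differences for $(\F_i)$. Their $p$-th moments are bounded because $W_i(b)\le1/\delta$. Since $\|\xi_n^{(b)}\|=O(1)$, Lemma~\ref{lem:mart} shows that both the sum and the largest absolute value of the displayed terms are $o(\omega_n)$. This proves \eqref{eq:key}.

Under Assumption~\ref{as:fit}(ii), let $\bar f_i$ be \eqref{eq:f} with $\bar\mu^{(b)}$ in place of $\hat\mu_n^{(b)}$. The preceding paragraph applies to $\bar f_i$, with $\varphi=(\bar\mu^{(b)})_b$. The remainders $D_{ni}=u_i(\hat f_i-\bar f_i)$ are conditionally centered for the $\sigma$-fields in (ii), by \eqref{eq:mean}, and
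\[
|D_{ni}|\le\frac2\delta\sum_{b\in\{1,a\}}\big|\hat\mu_n^{(b)}(X_i)-\bar\mu^{(b)}(X_i)\big|.
\]
Freshness and Assumptions~\ref{as:conv}--\ref{as:mom} therefore give the hypotheses of Lemma~\ref{lem:array}. Moreover,
$\max_i|D_{ni}|\le2Q+\max_i|u_i(\bar f_i-\Delta)|=2Q+o(\omega_n)$. So \eqref{eq:key} holds again.

\emph{Step 3: comparison with the width.} For the second multiplier, $c>0$, while the left side of \eqref{eq:key} is at most $2\sqrt N\,Q$ by the Cauchy--Schwarz inequality. Hence $\sqrt n=O(Q)$. For the first multiplier, \eqref{eq:key} now gives $T=o(Q\sqrt{\log n})$. The sample variance of the fold is at least $(Q^2-T^2/N)/N$, so
\[
V_n\ge\frac n{2N}\Big(Q^2-\frac{T^2}N\Big)=(1-o(1))\,Q^2.
\]
Thus $n=O(V_n)$ and $T=o(\sqrt{V_n\log n})$. Adding the two folds, and using \eqref{eq:h},
\[
n|\hat\Delta_n-\Delta|=o\big(\sqrt{V_n\log n}\big),\qquad
(nh_n)^2\ge V_n\log(\rho^2V_n)\ge(1-o(1))\,V_n\log n.
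\]
Therefore $|\hat\Delta_n-\Delta|/h_n\to0$.

\emph{Step 4: the exact sequence.} By Step 3, there is an integer $n_*$ such that the probability that $\Delta\notin\mathcal C_n$ for some $n\ge n_*$ is at most $\alpha/2$. Choose a constant $H>0$ with $\P(\max_{n<n_*}|\hat\Delta_n-\Delta|>H)\le\alpha/2$. Set $L_n^*=U_n^*=H$ for $n<n_*$, and $L_n^*=U_n^*=h_n$ for $n\ge n_*$. This is an exact $(1-\alpha)$ confidence sequence, and it coincides with $\mathcal C_n$ from time $n_*$ on. \qed

\paragraph{Part 2: Validity of Assumptions~\ref{as:conv}--\ref{as:fit} for Ridge Regression}
Sums over $i$ now run through the training fold, of size $N'$. Let $g(x,r)$ be any of $1$, $x$, $r$, $xx^T$ and $xr$. Since $X$ has all moments, H\"older's inequality and (R) give $g(X,R(b))$ a finite moment of some order above two. By Fact~\ref{fact:fresh}, the variables $W_i(b)g(X_i,R_i)-\E g(X,R(b))$ are martingale differences. Lemma~\ref{lem:mart} yields
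\begin{equation}\label{eq:lln}
\frac1{N'}\sum_iW_i(b)g(X_i,R_i)\to\E g(X,R(b)).
\end{equation}
Let $\bar X_b$ and $\bar R_b$ be the means of $X_i$ and $R_i$ with weights $W_i(b)$. The normal equations of \eqref{eq:ridge} are $\hat\beta_{b,0}=\bar R_b-\bar X_b^T\hat\beta$ and
\[
\Big\{\lambda I+\sum_{b,i}W_i(b)(X_i-\bar X_b)(X_i-\bar X_b)^T\Big\}\hat\beta=\sum_{b,i}W_i(b)(X_i-\bar X_b)R_i.
\]
Put $\Sigma=\cov(X)$ and divide by $N'$. By \eqref{eq:lln}, the matrix tends to $K\Sigma$ and the right side tends to $\sum_b\cov(X,R(b))$. Almost surely every $X_i-\bar X_b$ lies in the range of $\Sigma$, and hence so does $\hat\beta$. As $\Sigma$ is invertible on its range, $\hat\beta$ and the intercepts converge to nonrandom limits. All three assumptions follow, with $\varphi(x)=(1,x^T)^T$ in Assumption~\ref{as:fit}(i). \qed

\subsection{Proof of Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
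Doob's maximal inequality and the square function inequality for Hilbert space martingales \citep{burkholder} state that, with $C_p$ depending only on $p$,
\[
\E\max_{j\le n}\Big\|\sum_{i\le j}D_i\Big\|^p\le C_p\,\E\Big(\sum_{i\le n}\|D_i\|^2\Big)^{p/2}.
\]
By Minkowski's inequality, the right side is at most $Cn^{p/2}$. So the maximum exceeds $\varepsilon\omega_n$ with probability at most $C\varepsilon^{-p}(\log n)^{-p/2}$. Since $p>2$, this is summable along $n=2^k$. The Borel--Cantelli lemma gives the claim along these $n$. It extends to all $n$ because the maximum is nondecreasing and $\omega_{2n}=O(\omega_n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:array}]
Fix $\varepsilon>0$. Replace row $n$ by zeros unless $v_n\le\varepsilon^2$ and $m_n\le\log n$. Almost surely, this changes only finitely many rows. Choose $\gamma\in(1/p,1/2)$ and an integer $k>1/(\gamma p-1)$, and put $t=n^\gamma$.

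Each $|D_{ni}|$ exceeds $t$ with conditional probability at most $t^{-p}\log n$. So at least $k$ of them do with probability at most $(n^{1-\gamma p}\log n)^k$, which is summable. Eventually, these terms contribute at most $k\max_i|D_{ni}|$.

The truncated terms $D'_{ni}=D_{ni}\I\{|D_{ni}|\le t\}$ have conditional means of absolute value at most $t^{1-p}\log n\le tn^{-1}\log n$. Put $\tau=\varepsilon^{-1}\sqrt{\log n/n}$, so that $\tau t\log n\le1$ for large $n$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
\[
\E[\exp(\pm\tau D'_{ni})\mid\G_{n,i-1}]\le1+\frac{1+\log n}{n},
\qquad\text{and so}\qquad
\E\exp\Big(\pm\tau\sum_iD'_{ni}\Big)\le3n.
\]
As $3\varepsilon\omega_n\tau=3\log n$, Markov's inequality gives $\P(|\sum_iD'_{ni}|>3\varepsilon\omega_n)\le6n^{-2}$. Apply the Borel--Cantelli lemma and let $\varepsilon\downarrow0$ along a sequence.
\end{proof}

\section{Technical Details of the Counterexample}\label{app:counter}

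This appendix proves Theorem~\ref{thm:counter}. We write $\tO(y_j)$ for a quantity that is $O(y_jj^\varepsilon)$ for every $\varepsilon>0$.

\subsection{The Assignment Probabilities}

Let $v(x)=(1,x)^T$ and $v_i=v(X_i)$. For $b=1,2$, define
\begin{gather*}
\Omega_{b,j}=I+\sum_{i\le j}\I\{A_i=b\}v_iv_i^T,\qquad
G_{b,j}=\sum_{i\le j}\I\{A_i=b\}v_i(R_i+S_i),\\
k_{b,j}(x)=\frac{\Omega_{b,j}^{-1}v(x)}{\{2v(x)^T(\Omega_{1,j}^{-1}+\Omega_{2,j}^{-1})v(x)\}^{1/2}},\qquad
z_j(x)=k_{2,j}(x)^TG_{2,j}-k_{1,j}(x)^TG_{1,j}.
\end{gather*}
By normal conjugacy, a posterior draw given $\mathcal H_j$ prefers arm $2$ at $x$ with probability $\Phi(z_j(x))$, where $\Phi$ is the standard normal distribution function. Let $c_l$ be $l/M$ clipped to $[\delta,1-\delta]$, and let $\psi(z)=\sum_lc_l\,\P\{\mathrm{Bin}(M,\Phi(z))=l\}$. For $j\ge n_0$,
\[
\P(A_{j+1}=2\mid\F_j,X_{j+1}=x)=\psi(z_j(x)).
\]
We have $\psi'(z)=M\Phi'(z)\sum_l(c_{l+1}-c_l)\P\{\mathrm{Bin}(M-1,\Phi(z))=l\}$. The increments $c_{l+1}-c_l$ are nonnegative and sum to $1-2\delta$. Hence, for a constant $C$,
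\begin{equation}\label{eq:psi}
\exp\{-C(1+z^2)\}\le\psi'(z)\le C.
\end{equation}

The matrix $\Gamma_{b,i}=\E[\I\{A_i=b\}v_iv_i^T\mid\F_{i-1}]$ dominates the positive definite matrix $\delta\,\E[v(X)v(X)^T]$. By Lemma~\ref{lem:mart}, the eigenvalues of $\Omega_{b,j}$ are therefore of exact order $j$. The same lemma gives $G_{b,j}=o(\omega_j)$, since $G_{b,j}$ is a martingale.

The vector $k_{b,j}(x)$ is a smooth function of $(\Omega_{1,j},\Omega_{2,j})$, homogeneous of degree $-1/2$. Uniformly in $x\in[0,1]$, it is thus $O(j^{-1/2})$, and a perturbation of the matrices of size $y=o(j)$ changes it by $O(yj^{-3/2})$. Let $\kappa_j(x)$ be the first coordinate of $k_{2,j}(x)$. Using $R_j=\tO(1)$, $|X_jS_j|\le1$ and $S_j(1)=0$, we obtain, uniformly in $x$,
\begin{equation}\label{eq:jump}
z_j(x)=o(\sqrt{\log j}),\qquad z_j(x)-z_{j-1}(x)=\kappa_j(x)S_j+\tO(j^{-1/2}).
\end{equation}
Abbreviate $z_j=z_j(0)$ and $\kappa_j=\kappa_j(0)$. The number $\kappa_j$ is positive and of exact order $j^{-1/2}$.

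Either fold can estimate $\kappa_j$. Let $\hat\Omega_{b,j}$ be $I$ plus twice the contribution of that fold to $\Omega_{b,j}$, and compute $\hat\kappa_j$ from these matrices. Then
\[
\hat\Omega_{b,j}-\Omega_{b,j}=\pm\sum_{i\le j}(-1)^i\I\{A_i=b\}v_iv_i^T=\pm\sum_{i\le j}(-1)^i\Gamma_{b,i}+o(\omega_j).
\]
By \eqref{eq:psi} and \eqref{eq:jump}, $\|\Gamma_{b,i+1}-\Gamma_{b,i}\|=\{1+s(X_i)\}\tO(i^{-1/2})$. Also $\sum_is(X_i)i^{-1-\varepsilon}<\infty$ a.s., because its expectation is finite. Pairing consecutive terms shows that the last display is $\tO(j^{1/2})$. Hence
\begin{equation}\label{eq:kappa}
\hat\kappa_j/\kappa_j=1+\tO(j^{-1/2}).
\end{equation}

\subsection{The Estimator}

Let $n$ be twice the size of the training fold, and put $\ell=2\lceil n^{1/3}\rceil$ and $J=\lceil\log^2n\rceil$. Inside $(n/2,n]$, fix $J$ disjoint \emph{segments}. Each consists of $\lfloor n/(2J\ell)\rfloor$ adjacent \emph{blocks} of $\ell$ consecutive indices. If this gives fewer than three blocks per segment, fit zero. Otherwise, for each block $B$, set
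\[
\hat\pi_B=\frac4\ell\,\#\{i\in B\text{ in the training fold}:X_i=0,\ A_i=2\},\qquad \hat z_B=\psi^{-1}(\hat\pi_B),
\]
with $\hat z_B=0$ if the inverse is undefined. If $B$ has a predecessor $B^-$ and a successor $B^+$ in its segment, put
\[
\hat s_B=|\hat z_{B^+}-\hat z_{B^-}|\big/\hat\kappa_{\max B}.
\]
Let $\hat y_r$ be the largest $\hat s_B$ in segment $r$. The estimator is $\hat\mu_n^{(1)}=0$ and
\[
\hat\mu_n^{(2)}(x)=\sqrt n\;\I\big\{s(x)\ge n^{0.395}\text{ and }|s(x)-\hat y_r|\le n^{0.34}\text{ for some }r\le J\big\}.
\]

For $y\ge1$, we have $\P\{s(X)\ge y\}=y^{-5/2}/2$. Thus $\P\{s(X)\ge n^{0.395}\}=n^{-0.9875}/2$, and the density of $s(X)$ above $n^{0.395}$ is $O(n^{-1.3825})$. Whatever the data, $\hat\mu_n^{(2)}$ is therefore supported on a set of probability $O(Jn^{-1.0425})$, and
\[
\|\hat\mu_n^{(2)}\|_{L_{2.05}}^{2.05}=O(Jn^{1.025-1.0425})\to0.
\]
So Assumptions~\ref{as:conv}--\ref{as:mom} hold with $\bar\mu^{(b)}=0$.

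\subsection{Failure of Coverage}

Let $n\to\infty$ through even values. Each of the following events has probability tending to one.
\begin{enumerate}
\item[(E1)] No two distinct indices $i,i'\le n$ with $|i-i'|\le3\ell$ have both $s(X_i)>\ell$ and $s(X_{i'})>\ell$. The expected number of such pairs is $O(n\ell^{-4})$.

\item[(E2)] In every block, $\sum_is(X_i)\I\{s(X_i)\le\ell\}\le\ell\log n$. Indeed, $\exp(y)\le1+2y$ on $[0,1]$, so the exponential of this sum divided by $\ell$ has mean at most $\exp\{2\E s(X)\}$. Each of the at most $n/\ell$ blocks thus fails with probability $O(1/n)$.

\item[(E3)] For both folds and every block $B$, the number $\hat\pi_B$ is within $\ell^{-1/2}\log n$ of the average of $\psi(z_{i-1})$ over the training indices in $B$. Indeed, the indicator counted at $i$ has conditional mean $\psi(z_{i-1})/2$. A sum of $m$ martingale differences bounded by one exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2m)\}$ \citep{azuma}. Each failure probability is therefore at most $2\exp(-\log^2n/16)$.

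\item[(E4)] Every segment contains an index with $|S_i|\ge n^{0.395}$, and no such index lies in its first or last block. Given the past, each index has this property with probability between $\delta n^{-0.9875}/2$ and $n^{-0.9875}$. A segment has length of order $n/J$, whereas the end blocks contain only $2J\ell$ indices in total.

\item[(E5)] Among $s(X_1),\dots,s(X_n)$, the values that are at least $n^{0.395}$ are more than $2n^{0.34}$ apart. The expected number of offending pairs is $O(n^{2-0.9875-1.0425})=O(n^{-0.03})$.
\end{enumerate}

Work on these events. All the bounds below are uniform over blocks and folds. By \eqref{eq:psi} and \eqref{eq:jump}, $\psi'\ge n^{-o(1)}$ on the interval $|z|\le1+\max_{j\le n}|z_j|$. Together with (E3), this places $\hat z_B$ within $\tO(n^{-1/6})$ of the interval spanned by $\{z_{i-1}:i\in B\}$.

Let $i^*$ maximize $|S_i|$ over $B^-\cup B\cup B^+$. By (E1) and (E2), the other $|S_i|$ in these blocks sum to at most $3\ell\log n$. Summing the increments in \eqref{eq:jump} shows that, for $i$ in these three blocks,
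\[
z_{i-1}=z_{\min B^--1}+\kappa_{i^*}S_{i^*}\I\{i>i^*\}+\tO(n^{-1/6}).
\]
We have $\kappa_{\max B}/\kappa_{i^*}=1+O(\ell/n)$, so \eqref{eq:kappa} gives $\hat\kappa_{\max B}/\kappa_{i^*}=1+\tO(n^{-1/2})$. Also $S_{i^*}=\tO(n^{1/2})$ by Lemma~\ref{lem:mart}. Consequently
\[
\hat s_B\le|S_{i^*}|+\tO(n^{1/3}),\qquad\text{and}\qquad \hat s_B=|S_{i^*}|+\tO(n^{1/3})\quad\text{if }i^*\in B.
\]

Let $i_r$ maximize $|S_i|$ over segment $r$. By (E4), $i_r$ is not in an end block, $A_{i_r}=2$, and $s(X_{i_r})=|S_{i_r}|\ge n^{0.395}$. The last display then gives $\hat y_r=s(X_{i_r})+\tO(n^{1/3})$, whichever fold is used for training. Since $1/3<0.34$, for large $n$ both fitted functions for arm $2$ equal $\sqrt n$ at $X_{i_1},\dots,X_{i_J}$. By (E5), they vanish at every other $X_i$ with $i\le n$. Thus
\[
\hat f_i=Y_i+\sqrt n\,\{1-1/q_i(2)\}\,\I\{i\in\{i_1,\dots,i_J\}\},\qquad Y_i=\{W_i(2)-W_i(1)\}R_i.
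\]
Here $-1/\delta\le1-1/q_i(2)\le-\delta$. Lemma~\ref{lem:mart} gives $\sum_{i\le n}Y_i=o(\omega_n)$, and the strong law gives $\sum_{i\le n}Y_i^2\le\delta^{-2}\sum_{i\le n}R_i^2=O(n)$. Therefore
\[
n|\hat\Delta_n-\Delta|\ge\delta J\sqrt n-o(\omega_n),\qquad V_n=O(nJ),\qquad nh_n=O\big(\sqrt{nJ\log n}\big).
\]
On events of probability tending to one, $|\hat\Delta_n-\Delta|/h_n$ is thus at least of order $\sqrt{J/\log n}$, which tends to infinity. Any intervals $[\hat\Delta_n-L_n^*,\hat\Delta_n+U_n^*]$ with $L_n^*/h_n\to1$ and $U_n^*/h_n\to1$ then have coverage tending to zero along even $n$. They cannot form a $(1-\alpha)$ confidence sequence. \qed

\end{document}
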